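# Primal dual step sizes near the average spectrum for the random assignment problem: global convergence and iteration complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the $n\times n$ assignment problem, the convergence theory of the Chambolle–Pock algorithm requires the product $rs$ of its regularization parameters to exceed $0.75\rho(A^TA)=1.5n$. A heuristic based on the average spectrum takes $rs=4$. It is much faster on random costs, but has had no convergence theory. We justify it up to a logarithmic factor. For independent uniform costs and $rs$ of order $\log^2n$, we prove that with high probability the unmodified algorithm converges from every starting point. From the standard starting point, its last iterate is within $\varepsilon$ of a solution after $O(n\log^4n\,\log(n/\varepsilon))$ iterations. With the classical step sizes and the same ratio $r/s$, order $n^{3/2}$ iterations are necessary, and they are sufficient up to logarithmic factors. Thus violating the spectral condition gives a provable acceleration of nearly $\sqrt n$. A deterministic guarantee is impossible: the heuristic fails on an open set of costs.

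**Keywords:** saddle point problem, primal dual hybrid gradient algorithm, average spectrum, random assignment problem, iteration complexity

## 1 Introduction

We consider the assignment problem in its linear programming form
$$\min\{c^Tx \mid Ax=\mathbf 1,\ x\in\mathcal X\},\qquad \mathcal X=[0,1]^{n^2}. \tag{1.1}$$
Here $x=(x_{ij})$, the vector $Ax\in\mathbb R^{2n}$ lists its row and column sums, and $\mathbf 1$ is the vector of ones. The primal dual hybrid gradient algorithm (PDHG) in the form of Chambolle and Pock [3] reads
$$\begin{cases}x^{k+1}=P_{\mathcal X}\big(x^k+\frac1r(A^Ty^k-c)\big),\\[2pt] y^{k+1}=y^k-\frac1s\big(A(2x^{k+1}-x^k)-\mathbf 1\big).\end{cases}\tag{1.2}$$
Its classical convergence condition is $rs>\rho(A^TA)=2n$, which He, Ma, Xu and Yuan [6] relaxed to $rs>1.5n$. The average eigenvalue of $A^TA$ is only $2$, and this led them to try $rs=4$.

Xu and He [18] recently built adaptive prediction-correction algorithms on the average spectrum. They prove convergence, but give no bound showing an acceleration. The fastest method in their experiments is the heuristic of [6], and they point out that its convergence is unexplained.

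Those experiments use profits $p_{ij}$ uniform on $[0,10]$ and the parameters $10\lambda/n$ and $0.4n\lambda$. Put $c_{ij}=n-np_{ij}/10$ and replace $y$ by $\frac n{10}y+\frac n2\mathbf 1$. This leaves the primal iterates unchanged and gives (1.2) with
$$c_{ij}\ \text{i.i.d. uniform on }[0,n],\qquad r=\lambda,\quad s=4\lambda,\qquad x^0_{ij}=\tfrac1n,\quad y^0=\tfrac n2\mathbf 1. \tag{1.3}$$
The heuristic is $\lambda=1$ and the classical choice is $\lambda=\sqrt{n/2}$. In [18, Table 1], the ratio of their iteration counts is $7.3$ for $n=100$ and $23.7$ for $n=1000$. Both values are close to $\sqrt{n/2}$.

Existing complexity results do not account for this behavior. For restarted PDHG, Hinder [9] and Lu and Yang [12] obtain global iteration bounds of order about $n^{3.5}$ on (1.1), multiplied by a factor depending on the size or precision of the data. Lu and Yang also obtain $\widetilde O(n^{3/2}\log(1/\varepsilon))$ iterations after the active set has been identified. Xiong [17] proves high-probability polynomial bounds for restarted PDHG with sub-Gaussian constraint matrices. All these results assume the spectral condition. Moreover, without restarts the last iterate can need a number of steps quadratic in the condition number [1].

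It is therefore natural to ask whether step sizes of the order of the average spectrum are safe for (1.3), and whether they are really faster. We prove the following, where $C_0$ is an absolute constant.

* With probability $1-O(n^{-5})$, the iteration converges for every $\lambda\ge C_0\log n$ and every starting point (Theorem 3.1).
* For these $\lambda$, with probability tending to one, accuracy $\varepsilon$ is reached in $O(\lambda n\log^3n\,\log(n/\varepsilon))$ iterations (Theorem 4.1).
* If the spectral condition holds and $k=o(\lambda n)$, then $x^k$ is far from the solution with probability tending to one (Theorem 5.1). This covers every $k=o(n^{3/2})$.
* If $3<rs<1.5n$, convergence fails on an open set of costs and starting points (Theorem 5.2).

The mechanism is that, even when the step sizes are too large for the usual contraction argument, the iterates satisfy an approximate complementary slackness condition, as in the auction algorithm [2]. Combined with an expansion property of the cheap entries, this drives them onto a submatrix of $A$ with squared norm $O(\log^2n)$.

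Section 2 fixes the notation. Section 3 proves global convergence, and Section 4 proves the complexity bound. Section 5 contains the lower bound and the counterexample. Section 6 lists what remains open.

## 2 Preliminaries

Except in Section 5.2, the costs are distributed as in (1.3) and $n$ exceeds a large absolute constant. The letter $C$ denotes absolute constants that may change from line to line. We always take $x^0\in\mathcal X$. The $2n$ rows and columns are called nodes. The index $i$ denotes a row, $j$ a column, and $v$ either.

Almost surely no nontrivial combination of the costs with coefficients in $\{0,\pm1\}$ vanishes. In particular, (1.1) has a unique solution $x^*=x^*(c)$, which is a permutation matrix. Its nonzero entries are called *matched*. We write $\mathcal Y^*$ for the set of dual solutions.

### 2.1 A network form of the iteration

Put $z^k=y^k+\frac1s(Ax^k-\mathbf 1)$. Then (1.2) gives
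$$z^{k}=z^{k-1}-\tfrac1s(Ax^{k}-\mathbf 1),\qquad y^{k-1}=z^{k}+\tfrac1sA(x^{k}-x^{k-1}). \tag{2.1}$$
Let $J=\operatorname{diag}(I_n,-I_n)$ and $\pi^k=Jz^k$. The sum $\mathbf 1^T\pi^k$ does not depend on $k$, and $A^TJ\mathbf 1=0$. Subtracting a multiple of $J\mathbf 1$ from $y^0$, which at most doubles $\|y^0\|_\infty$, we may assume that
$$\mathbf 1^T\pi^k=0\quad\text{for all }k. \tag{2.2}$$

The *residual network* has one arc for each entry $(i,j)$. An unmatched entry gives the arc $i\to j$ of length $\ell_{ij}=c_{ij}$. A matched entry gives the arc $j\to i$ of length $\ell_{ij}=-c_{ij}$. The network is strongly connected and has no negative cycle. Paths and cycles in it are directed and simple, and $|\gamma|$ is the number of arcs of $\gamma$.

Let $\Sigma$ be the diagonal matrix with entries $1-2x^*_{ij}$. The incidence matrix of the network is $N=JA\Sigma$, and
$$\Pi^*:=J\mathcal Y^*=\{\pi\mid N^T\pi\le\ell\}.$$
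The error $\xi^k=\Sigma(x^k-x^*)$ lies in $\mathcal X$, so it is a nonnegative flow. By (1.2) and (2.1),
$$\pi^k=\pi^{k-1}-\tfrac1sN\xi^k,\qquad Q(\xi^k-\xi^{k-1})=N^T\pi^k-\ell-\nu^k, \tag{2.3}$$
where $Q=rI-\frac1sN^TN$ and $\nu^k$ belongs to the normal cone of $\mathcal X$ at $\xi^k$. In particular, $\langle\nu^k,\xi^k\rangle=\|\nu^k_+\|_1$. We write $\|u\|_Q^2=u^TQu$, although $Q$ may be indefinite.

The next identity is the usual proximal point identity; compare [8].

**Lemma 2.1.** *Let $\pi^*\in\Pi^*$, $d=\ell-N^T\pi^*\ge0$ and $\mathcal E_k=\|\xi^k\|_Q^2+s\|\pi^k-\pi^*\|^2$. Then*
$$\mathcal E_{k-1}-\mathcal E_k=\|\xi^k-\xi^{k-1}\|_Q^2+s\|\pi^k-\pi^{k-1}\|^2+2\langle d,\xi^k\rangle+2\|\nu^k_+\|_1 .$$

*Proof.* Take the inner products of the two equations in (2.3) with $s(\pi^k-\pi^*)$ and $\xi^k$, and add them. The terms containing $N\xi^k$ cancel. Then use $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$, which holds for every symmetric bilinear form. ∎

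### 2.2 Two properties of random costs

Let $E(b)=\{(i,j)\mid c_{ij}\le b\}$ and $L=200\log n$.

**Lemma 2.2.** *With probability at least $1-5n^{-5}$, both of the following hold.*

*(R1) For every $b\ge L$, each row and each column contains at most $3b$ entries of $E(b)$.*

*(R2) For every $\varphi\in\mathbb R^{2n}$,*
$$\sum_j\varphi_j-\sum_i\varphi_i+\sum_{(i,j)\in E(L)}(\varphi_i-\varphi_j)_+\ \ge\ \frac13\min_{m\in\mathbb R}\|\varphi-m\mathbf 1\|_1 .$$

*Proof.* For an integer $b\in[L,n]$, Chernoff's bound shows that a given row or column has more than $2b$ entries in $E(b)$ with probability at most $e^{-b/3}$. Hence (R1) fails with probability at most $n^{-5}$.

Both sides of (R2) are the integrals over $t$ of their values at the indicator vector of $\{\varphi>t\}$. So it suffices to treat the indicator of a set consisting of $a$ rows and all but $b$ columns. Let $f$ be the number of entries of $E(L)$ lying in those $a$ rows and the $b$ omitted columns. We need
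$$n-a-b+f\ge\tfrac13(n-|a-b|).$$
By symmetry assume $a\le b$, and put $t=n-b$. The inequality becomes $t-a+f\ge(t+a)/3$. It holds if $t\ge2a$ or if $f\ge2a$.

If $t<2a$, then $b>n/3$. Thus $f$ is binomial with mean at least $aL/3$, and $\mathbb P(f<2a)\le e^{-aL/24}\le n^{-8a}$. For each $a\ge1$ there are at most $n^{3a}$ such sets. Hence (R2) fails with probability at most $2\sum_{a\ge1}n^{-5a}\le4n^{-5}$. ∎

## 3 Global convergence beyond the spectral condition

In Sections 3 and 4 we assume that
$$C_0\log n\le r\le s\le4r, \tag{3.1}$$
where $C_0$ is a large absolute constant.

### 3.1 Confinement of the iterates

Put $h^k=A^Tz^k-c$. We say that iterate $k$ is *$K$-complementary* if, for all $(i,j)$,
$$h^k_{ij}<-K\ \Rightarrow\ x^k_{ij}=0,\qquad h^k_{ij}>K\ \Rightarrow\ x^k_{ij}=1 .$$

**Lemma 3.1.** *Let $\Delta\ge1$ and suppose that $\|Ax^k\|_\infty\le\Delta$ for all $k\ge k_0$. Then every iterate $k\ge k_0+\lceil s\rceil$ is $K(\Delta)$-complementary, where $K(\Delta)=3\sqrt\Delta+4\Delta/s$.*

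*Proof.* Let $g^l=A^Ty^l-c$. For $l\ge k_0$, both $\|g^l-h^l\|_\infty$ and $\|h^{l+1}-h^l\|_\infty$ are at most $2\Delta/s$. Put $t=\lceil s/\sqrt\Delta\,\rceil$. For $k-t\le l<k$ we obtain
$$\|g^l-h^k\|_\infty\le2(t+1)\Delta/s\le2\sqrt\Delta+4\Delta/s .$$
If $h^k_{ij}<-K(\Delta)$, then $g^l_{ij}<-\sqrt\Delta$ for all these $l$. Each of these $t$ steps lowers $x_{ij}$ by at least $\sqrt\Delta/r$ or makes it zero. Since $t\sqrt\Delta/r\ge1$, we get $x^k_{ij}=0$. The other implication is symmetric. ∎

The next lemma does not need $Q$ to be positive. Its hyperbolic cosine potential is borrowed from the analysis of balanced allocations [13].

**Lemma 3.2.** *Assume (R2). Let $K\ge0$, and suppose that all iterates $k\ge k_1$ are $K$-complementary. Then*
$$\|z^k\|_\infty\le100(L+2K)\log n\qquad\text{for all }k\ge k_1+36s\,(\|z^{k_1}\|_\infty+K).$$

*Proof.* Put $M=L+2K$ and $\beta=1/(48M)$, and define
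$$t^k_i=\beta(\pi_i^k+K/2),\qquad t^k_j=\beta(\pi^k_j-K/2),\qquad \Phi_k=\sum_v\cosh t^k_v .$$
Fix $k>k_1$ and write $t=t^k$ and $\varphi_v=\sinh t_v$. The convexity of $\cosh$ and (2.1) give
$$\frac s\beta(\Phi_k-\Phi_{k-1})\le\sum_i\varphi_i-\sum_j\varphi_j-\sum_{i,j}x^k_{ij}(\varphi_i-\varphi_j). \tag{3.2}$$

Note that $t_i-t_j=\beta(h^k_{ij}+c_{ij}+K)$. Hence $x^k_{ij}>0$ implies $\varphi_i\ge\varphi_j$. Also, if $(i,j)\in E(L)$ and $t_i-\beta M>t_j$, then $x^k_{ij}=1$. With $\psi_i=\sinh(t_i-\beta M)$ and $\psi_j=\varphi_j$, it follows that
$$\sum_{i,j}x^k_{ij}(\varphi_i-\varphi_j)\ge\sum_{(i,j)\in E(L)}(\psi_i-\psi_j)_+ .$$
Moreover, $\|\varphi-\psi\|_1\le\beta Me^{\beta M}\Phi_k\le\Phi_k/24$. Applying (R2) to $\psi$, we bound the right-hand side of (3.2) by
$$\tfrac43\|\varphi-\psi\|_1-\tfrac13\min_m\|\varphi-m\mathbf 1\|_1\le\tfrac1{18}\Phi_k-\tfrac13\min_m\|\varphi-m\mathbf 1\|_1 . \tag{3.3}$$

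We claim that $\|\varphi\|_1\le3\|\varphi-m\mathbf 1\|_1$ for every $m$. By (2.2), $\sum_vt_v=0$. By symmetry we may take $m=\sinh a$ with $a>0$. For every $u\le a$,
$$\sinh a-\sinh u\ge\frac m{2a}(a-u),$$
as one checks separately on $[0,a]$, $[-a,0]$ and $(-\infty,-a]$. Since $\sum_v(a-t_v)_+\ge2na$, we get $\|\varphi-m\mathbf 1\|_1\ge nm$. The triangle inequality now proves the claim.

As $\|\varphi\|_1\ge\Phi_k-2n$, the quantity (3.3) is at most $-(\Phi_k-4n)/18$. Therefore
$$\Big(1+\frac\beta{18s}\Big)(\Phi_k-4n)\le\Phi_{k-1}-4n .$$
Initially $\Phi_{k_1}\le2n\exp(\beta(\|z^{k_1}\|_\infty+K))$. Since $1+\beta/(18s)\ge e^{\beta/(36s)}$, we have $\Phi_k\le6n$ for the stated $k$. Then $\|z^k\|_\infty\le48M\log(12n)+K/2\le100M\log n$. ∎

A saddle point is a constant trajectory of (1.2), and it is $0$-complementary. Put $D=200L\log n$. Lemma 3.2 then shows that, under (R2),
$$\max_v\pi_v-\min_v\pi_v\le D\ \ \text{for all }\pi\in\Pi^*,\qquad c_{ij}\le D\ \ \text{for all matched }(i,j). \tag{3.4}$$
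The second bound holds because $c_{ij}\le\pi_i-\pi_j$ on matched entries. Bounds of this kind for the optimal solution are known [5, 16]. The point of Lemma 3.2 is that they also hold along the iteration.

**Lemma 3.3.** *Assume (R1) and (R2). There are an absolute constant $B_0$ and an index $k_*\le Cr(n+\|y^0\|_\infty)$ such that, with $B=B_0\log^2n\ge D$,*
$$\|z^k\|_\infty\le B\quad\text{and}\quad\operatorname{supp}x^k\subseteq E(B)\qquad\text{for all }k\ge k_* .$$

*Proof.* Let $b(\Delta)=201(L+2K(\Delta))\log n$. If $B_0$ and $C_0$ are large enough, then $B\ge D$ and, for all $\Delta\ge B$,
$$3b(\Delta)=603\big(200\log n+6\sqrt\Delta+8\Delta/s\big)\log n\le\Delta/2 .$$

Suppose that $\Delta\ge B$ and $\|Ax^k\|_\infty\le\Delta$ for all $k\ge k_0$. Put $k_1=k_0+\lceil s\rceil$, so that $\|z^{k_1}\|_\infty\le\|z^{k_0}\|_\infty+2\Delta$. By Lemmas 3.1 and 3.2, for all $k\ge k_0+Cs(\|z^{k_0}\|_\infty+\Delta)$ we have
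$$2\|z^k\|_\infty+K(\Delta)\le b(\Delta).$$
Complementarity then gives $\operatorname{supp}x^k\subseteq E(b(\Delta))$, and (R1) gives $\|Ax^k\|_\infty\le\Delta/2$.

The hypothesis holds with $\Delta=n$ and $k_0=0$ because $x^k\in\mathcal X$. Apply the argument successively with $\Delta=n,n/2,n/4,\dots$, as long as $\Delta\ge B$. The first stage takes at most $Cs(n+\|y^0\|_\infty)$ steps. Each later stage starts with $\|z\|_\infty\le\Delta$ and takes at most $Cs\Delta$ steps. In the last stage $\Delta<2B$, so $b(\Delta)\le B$. ∎

### 3.2 Convergence analysis

We enlarge $C_0$ so that $C_0^2\ge12B_0$. By (R1) and the Cauchy–Schwarz inequality, every $u$ supported on $E(B)$ satisfies
$$\|Nu\|^2\le6B\|u\|^2\le\tfrac{rs}2\|u\|^2,\qquad\text{and hence}\qquad\tfrac r2\|u\|^2\le\|u\|_Q^2\le r\|u\|^2. \tag{3.5}$$

**Theorem 3.1.** *With probability at least $1-5n^{-5}$, the iteration (1.2) converges to a saddle point for all $r,s$ satisfying (3.1) and all starting points $(x^0,y^0)\in\mathcal X\times\mathbb R^{2n}$.*

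*Proof.* Assume (R1) and (R2). By (3.4) and Lemma 3.3, $\xi^k$ is supported on $E(B)$ for $k\ge k_*$. By (3.5), every term on the right-hand side in Lemma 2.1 is nonnegative for $k>k_*$.

Thus $(\xi^k,\pi^k)$ is bounded and its successive differences tend to zero. By continuity, any cluster point is a fixed point of the iteration, so it has the form $(0,\pi^*)$ with $\pi^*\in\Pi^*$. For this $\pi^*$, the eventually nonincreasing sequence $\mathcal E_k$ tends to zero. ∎

## 4 Iteration complexity

### 4.1 Shortest paths in the residual network

Simulations indicate that the lowest excitations of a random matching problem involve about $\sqrt n$ edges [10]. We need an upper bound of this order for shortest paths. As in [4, 11], we integrate out the costs outside an optimal basis. We then compare bases by a switching argument.

**Lemma 4.1.** *With probability at least $1-26n^{-3}$, every shortest path in the residual network has at most $\Lambda=C\sqrt n\log^3n$ arcs.*

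*Proof.* Fix a column $o$ and a node $v$. Let $\mathcal T$ be the set of spanning trees of the complete bipartite graph, rooted at $o$, in which every column has exactly one child. The shortest path tree from $o$ is almost surely unique and belongs to $\mathcal T$. The vector $\pi=-\operatorname{dist}(o,\cdot)$ belongs to $\Pi^*$.

Conversely, given $T\in\mathcal T$, define $\pi$ by $\pi_o=0$ and $\pi_i-\pi_j=c_{ij}$ on $T$. If $c_{ij}\ge\pi_i-\pi_j$ off $T$, then the edges from columns to their children form the optimal assignment, and $T$ is the shortest path tree. The linear map from the costs on $T$ to $\pi$ is unimodular. Hence the pair $(T,\pi)$ has density
$$w(T,\pi)=n^{-(2n-1)}\prod_{(i,j)\in T}1_{\{0\le\pi_i-\pi_j\le n\}}\prod_{(i,j)\notin T}g(\pi_i-\pi_j),\qquad g(u)=\mathbb P(c_{11}\ge u).$$

Write the tree path from $o$ to $v$ as $j_0,i_0,j_1,i_1,\dots$, and let $H$ be its number of edges. Put $W=\lceil20D\sqrt n\,\rceil$. Call $(T,\pi)$ *regular* if $\max\pi-\min\pi\le D$ and, in case $H\ge2W$, the first $2W$ edges of the path have total cost at least $W/2$. By (3.4) and a union bound over all paths with $2W$ edges starting at $o$, the probability of being irregular is at most
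$$5n^{-5}+n^{2W}\frac{(W/2n)^{2W}}{(2W)!}\le5n^{-5}+(e/4)^{2W}\le6n^{-5}.$$

Let $(T,\pi)$ be regular with $H\ge2W$. The two sums
$$U=\sum_{a<W}(\pi_{i_a}-\pi_{j_a}),\qquad U'=\sum_{a<W}(\pi_{i_a}-\pi_{j_{a+1}})$$
satisfy $U+U'\ge W/2$ and $|U-U'|\le D$. Hence $U\ge W/5$. The intervals $[\pi_{j_a},\pi_{i_a}]$, $a<W$, lie in an interval of length $D$, so some point belongs to $m\ge W/(5D)\ge4\sqrt n$ of them. Consequently there are at least $(m-1)(m-2)/2\ge4n$ pairs $(a,b)$ with
$$a+2\le b<W\qquad\text{and}\qquad\pi_{i_a}\ge\pi_{j_b}.$$

For each such pair, form $T'\in\mathcal T$ by changing the parent of $j_b$ from $i_{b-1}$ to $i_a$. The path to $v$ in $T'$ has at least $H-2W$ edges. Since $D\le n/2$,
$$w(T',\pi)=w(T,\pi)\,\frac{g(\pi_{i_{b-1}}-\pi_{j_b})}{g(\pi_{i_a}-\pi_{j_b})}\ge\tfrac12w(T,\pi).$$

The tree $T'$ and the row $i_{b-1}$ determine $(T,a,b)$. Indeed, $i_a$ is the node at which the paths in $T'$ from $o$ to $i_{b-1}$ and to $v$ separate, and $j_b$ is the next node towards $v$. So each $T'$ arises at most $n$ times. Summing over trees and integrating over $\pi$, we get for $h\ge2W$
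$$4n\cdot\tfrac12\,\mathbb P(\text{regular},\,H\ge h)\le n\,\mathbb P(H\ge h-2W).$$
Thus $\mathbb P(H\ge h)\le\frac12\mathbb P(H\ge h-2W)+6n^{-5}$. Iterating this gives
$$\mathbb P\big(H\ge2W\lceil5\log_2n\rceil\big)\le13n^{-5}.$$
Finally, take a union bound over the $2n^2$ pairs $(o,v)$. A shortest path from a row consists of one arc followed by a shortest path from a column. ∎

The next proof uses the shift from Ta-Shma's proof of the isolation lemma [15].

**Lemma 4.2.** *Let $\delta\in(0,1)$ and $\mu=\delta/(2n)$. With probability at least $1-\delta-26n^{-3}$,*
$$\|Z\|_1\le\mu^{-1}\langle\ell-N^T\pi^*,Z\rangle+\Lambda\|NZ\|_1\qquad\text{for all }Z\ge0\text{ and }\pi^*\in\Pi^*. \tag{4.1}$$

*Proof.* Let $\Omega$ be the set of costs $c'$ that have a unique optimum, satisfy the conclusion of Lemma 4.1, and have all entries at least $2\mu$. Then $\mathbb P(\Omega)\ge1-\delta-26n^{-3}$.

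The map $c'\mapsto c=c'-2\mu x^*(c')$ sends $\Omega$ into $[0,n]^{n^2}$ and preserves the unique optimum. It is therefore an injective piecewise translation, and its image has probability $\mathbb P(\Omega)$. We prove (4.1) on this image.

Let $\ell'$ denote the lengths for $c'$, and put $d=\ell-N^T\pi^*\ge0$. Matched and unmatched arcs alternate along paths and cycles. Hence a cycle $\gamma$ satisfies
$$d(\gamma)=\ell(\gamma)=\ell'(\gamma)+\mu|\gamma|\ge\mu|\gamma| .$$
For a path $\gamma$, the difference $\ell(\gamma)-\ell'(\gamma)$ lies between $\mu(|\gamma|-1)$ and $\mu(|\gamma|+1)$. Let $\gamma_0$ be an $\ell'$-shortest path with the same ends. Then
$$d(\gamma)\ge d(\gamma)-d(\gamma_0)=\ell(\gamma)-\ell(\gamma_0)\ge\mu(|\gamma|-\Lambda-2).$$
Decompose $Z$ into cycles and paths, with the paths carrying total weight $\frac12\|NZ\|_1$. Summing the two inequalities with these weights gives (4.1). ∎

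### 4.2 Convergence rate

Define
$$V_k=\|\xi^k\|_Q^2+s\operatorname{dist}^2(\pi^k,\Pi^*),\qquad\Theta=rn(\delta^{-1}+\log^3n).$$
The following lemma gives a halving time linear in $1/\mu$, without restarts. It relies on the fact that the error $\xi^k$ has a fixed sign.

**Lemma 4.3.** *Assume (R1), (R2) and (4.1). Then $V_k$ is nonincreasing for $k\ge k_*$, and there is an integer $m\le C\Theta$ such that $V_{k_0+m}\le\frac12V_{k_0}$ for every $k_0\ge k_*$.*

*Proof.* Monotonicity follows from Lemma 2.1 and (3.5). Let $\pi^*$ be the projection of $\pi^{k_0}$ onto $\Pi^*$, let $d=\ell-N^T\pi^*$, and put $R^2=V_{k_0}/r$. For $k\ge k_0$, the same two facts give
$$\tfrac r2\|\xi^k\|^2\le\|\xi^k\|_Q^2\le rR^2,\qquad\|\pi^k-\pi^*\|\le R,\qquad\sum_{l>k_0}\big(\langle d,\xi^l\rangle+\|\nu^l_+\|_1\big)\le\tfrac12rR^2. \tag{4.2}$$
Also $R\le C\sqrt nB$, by (R1), (3.4) and Lemma 3.3.

*Step 1: the primal error.* Let $Z=\sum_{k_0<k\le k_1}\xi^k$. Then $NZ=s(\pi^{k_0}-\pi^{k_1})$, so $\|NZ\|_1\le2\sqrt{2n}\,sR$. By (4.1) and (4.2), letting $k_1\to\infty$,
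$$\sum_{k>k_0}\|\xi^k\|_1\le rR^2/\mu+C\Lambda\sqrt n\,rR .$$
Since $\|\xi^k\|^2\le\min\{1,\sqrt2R\}\,\|\xi^k\|_1$, we obtain
$$\sum_{k>k_0}\|\xi^k\|^2\le C\Theta R^2. \tag{4.3}$$

*Step 2: the dual oscillation.* Fix an integer $t\ge1$ and put $F^k=\xi^{k+1}+\dots+\xi^{k+t}$. Its entries lie in $[0,t]$, and $NF^k=s(\pi^k-\pi^{k+t})$. The inner product of the second equation in (2.3) with $F^k$ gives
$$s\langle\pi^k-\pi^{k+t},\pi^k-\pi^*\rangle\le\langle F^k,Q(\xi^k-\xi^{k-1})\rangle+\langle F^k,d\rangle+t\|\nu_+^k\|_1 . \tag{4.4}$$
We sum this over $k_0<k\le k_1$. The left-hand side of (4.4) equals
$$\tfrac s2\big(\|\pi^k-\pi^{k+t}\|^2+\|\pi^k-\pi^*\|^2-\|\pi^{k+t}-\pi^*\|^2\big),$$
and the contribution of its last two terms telescopes to at least $-stR^2/2$.

On the right-hand side, the last two terms sum to at most $trR^2/2$ by (4.2). Summation by parts turns the sum of the first terms into
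$$\sum_{k_0<k\le k_1}\langle\xi^{k+1}-\xi^{k+t+1},Q\xi^k\rangle+\langle F^{k_1+1},Q\xi^{k_1}\rangle-\langle F^{k_0+1},Q\xi^{k_0}\rangle .$$
All these flows are supported on $E(B)$. By (3.5) and (4.2), the expression is at most $2r\sum_{k>k_0}\|\xi^k\|^2+2trR^2$. Together with (4.3), this proves
$$\sum_{k>k_0}\|\pi^k-\pi^{k+t}\|^2\le C(\Theta+t)R^2. \tag{4.5}$$

*Step 3: dual averages are nearly optimal.* For $k\ge k_0$ and an integer $p\ge1$, let $\bar\pi^k=\frac1p\sum_{t=1}^p\pi^{k+t}$. Let $\hat\pi$ be its projection onto $\Pi^*$, and put $\omega=\|\bar\pi^k-\hat\pi\|$. The optimality conditions of the projection give $F\ge0$ with
$$NF=\bar\pi^k-\hat\pi,\qquad\langle F,\ell-N^T\hat\pi\rangle=0 .$$
By (4.1), the support of $F$ contains no cycle. So $F$ is a sum of paths, each with fewer than $2n$ arcs, of total weight $\frac12\|NF\|_1\le\sqrt{n/2}\,\omega$. It follows that $\|F\|_\infty\le\sqrt n\,\omega$ and $\|F\|\le n\omega$.

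Put $u=\xi^{k+p}-\xi^k$. Then $\|u\|\le3R$ by (4.2), and $\|Nu\|\le s\|u\|$ by (3.5). Summing (2.3) over the $p$ steps gives
$$\begin{aligned}p\,\omega^2=p\langle F,N^T\bar\pi^k-\ell\rangle&=r\langle F,u\rangle-\tfrac1s\langle NF,Nu\rangle+\sum_{t=1}^p\langle F,\nu^{k+t}\rangle\\ &\le3(rn+1)\omega R+\sqrt n\,\omega rR^2\le CrnB\,\omega R .\end{aligned}$$
We can therefore fix $p\le CrnB\le C\Theta$ so that $\operatorname{dist}(\bar\pi^k,\Pi^*)\le R/10$ for all $k\ge k_0$.

*Step 4: conclusion.* By Step 3 and convexity,
$$\operatorname{dist}^2(\pi^k,\Pi^*)\le\frac2p\sum_{t=1}^p\|\pi^k-\pi^{k+t}\|^2+\frac{R^2}{50}.$$
Using (4.3), (4.5) and $s\le4r$, we find
$$mV_{k_0+m}\le\sum_{k=k_0+1}^{k_0+m}V_k\le\big(C\Theta+\tfrac2{25}m\big)V_{k_0}.$$
It remains to take $m$ to be a large enough multiple of $\Theta$, rounded up. ∎

**Theorem 4.1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta-n^{-2}$, the following holds for all $r,s$ satisfying (3.1), all starting points and all $\varepsilon\in(0,1)$. We have*
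$$\|x^k-x^*\|+\operatorname{dist}(y^k,\mathcal Y^*)\le\varepsilon$$
*whenever*
$$k\ge Cr\Big(\|y^0\|_\infty+n\big(\delta^{-1}+\log^3n\big)\log\frac n\varepsilon\Big).$$

*Proof.* By Lemmas 2.2 and 4.2, the hypotheses of Lemma 4.3 hold with the stated probability. Lemma 3.3 bounds $k_*$, and we have $V_{k_*}\le CrnB^2$. After $k_*$, the quantity $V_k$ halves at least once every $C\Theta$ steps. Finally, $y^k=z^k-\frac1sA(x^k-x^*)$, so (3.5) bounds the error by $C\sqrt{V_k/r}$. ∎

**Remark 4.1.** Take $\delta=\log^{-3}n$ in the setting (1.3). With probability tending to one, rounding $x^k$ gives the exact optimal assignment after $O(\lambda n\log^4n)$ iterations. This is $O(n\log^5n)$ for $\lambda=C_0\log n$, and $O(n^{3/2}\log^4n)$ for the classical choice. For comparison, Salez and Shah [14] show that belief propagation reaches a fixed relative accuracy on this model in a bounded number of iterations. Here the target is the exact solution.

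## 5 A lower bound and a counterexample

### 5.1 The price of the spectral condition

For $\theta\in(0,1]$, define $\Psi_\theta(c)=c+\theta x^*(c)$. We first show that this map is far from injective when $\theta\gg1/n$. We then show that it is injective on the set of quickly solved instances.

**Lemma 5.1.** *If $\Psi_\theta$ is injective on a measurable set $\mathcal G$ of costs, then $\mathbb P(\mathcal G)\le C(n\theta)^{-1/3}$.*

*Proof.* Put $\kappa=n\theta$ and $\eta=\kappa^{-1/3}$. We may assume $\kappa\ge1$. Let $S(c)$ be the number of entries smaller than $\theta$, and let $S^*(c)$ be the number of those that are matched. Then
$$S(\Psi_\theta(c))=S(c)-S^*(c).$$
The variable $S$ is binomial with mean $\kappa$, so Chebyshev's inequality gives
$$\mathbb P(|S-\kappa|\ge\kappa\eta/32)\le C\eta. \tag{5.1}$$

Karp [11] proved that the expected optimal value for independent uniform $[0,1]$ costs is at most $2$. In our scaling, $\mathbb E\,c^Tx^*\le2n$. Let $I$ be the set of matched entries of cost at most $4/\eta$. By Markov's inequality, $|I|\ge n/2$ with probability at least $1-\eta$.

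Condition on $x^*$, on $I$, and on all costs outside $I$. Lowering a matched cost preserves the optimum. Hence each cost in $I$, given the others, is uniform on an interval $[0,a]$ with $a\le4/\eta$. So $S^*$ stochastically dominates a binomial variable with parameters $|I|$ and $\theta\eta/4$. By Chebyshev's inequality, $S^*\ge\kappa\eta/16$ outside an event of probability $C\eta$.

Remove from $\mathcal G$ this exceptional event, the event in (5.1), and the event that (3.4) fails. The map $\Psi_\theta$ sends the remaining set into
$$\{c\in[0,n]^{n^2}\mid S(c)\le\kappa-\kappa\eta/32\}.$$
As an injective piecewise translation, it preserves the measure of that remaining set. By (5.1), this measure is at most $C\eta$. ∎

**Theorem 5.1.** *Let $r,s>0$ satisfy $rs\ge0.75\rho(A^TA)$, and let the starting point be fixed independently of $c$. Then, for every $k\ge1$,*
$$\mathbb P\big(\|x^k-x^*\|_\infty\le\tfrac14\big)\le C\Big(\frac1n+\frac k{rn}\Big)^{1/3}.$$

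*Proof.* Let $\mathcal G$ be the event in question and put $\theta=\min\{1,r/(5k)\}$. By Lemma 5.1, it suffices to show that $\Psi_\theta$ is injective on $\mathcal G$. Suppose that $c,\tilde c\in\mathcal G$ have the same image. With $\chi=x^*(c)-x^*(\tilde c)$, we then have $\tilde c-c=\theta\chi$ and $A\chi=0$.

Let $u^l=x^l-\tilde x^l$ and $w^l=z^l-\tilde z^l$ be the differences between the two trajectories. By (1.2), (2.1) and the monotonicity of the normal cone,
$$\big\langle u^l,(rI-\tfrac1sA^TA)(u^l-u^{l-1})\big\rangle+s\langle w^l,w^l-w^{l-1}\rangle\le\theta\langle u^l,\chi\rangle. \tag{5.2}$$
As in [7], we split off the positive semidefinite matrix $Q_0=rI-\frac3{4s}A^TA$. Define $m_l\ge0$ by
$$m_l^2=\|u^l\|_{Q_0}^2+\tfrac1{4s}\|Au^l\|^2+s\|w^l\|^2 .$$
We have $s(w^l-w^{l-1})=-Au^l$ and
$$\|Au^l\|^2+\langle Au^l,Au^{l-1}\rangle\ge\tfrac12\big(\|Au^l\|^2-\|Au^{l-1}\|^2\big).$$
With these two relations, (5.2) yields $m_l^2\le m_{l-1}^2+2\theta\langle u^l,\chi\rangle$.

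Since $Q_0\chi=r\chi$, the Cauchy–Schwarz inequality gives $\langle u^l,\chi\rangle\le m_l\|\chi\|/\sqrt r$. Hence $m_l\le m_{l-1}+2\theta\|\chi\|/\sqrt r$. As $m_0=0$,
$$\langle u^k,\chi\rangle\le\frac{2k\theta}r\|\chi\|^2\le\tfrac25\|\chi\|^2 .$$
On the other hand, $c,\tilde c\in\mathcal G$ implies $\langle u^k,\chi\rangle\ge\frac12\|\chi\|^2$. Therefore $\chi=0$ and $c=\tilde c$. ∎

**Remark 5.1.** Because Theorem 4.1 covers all starting points, its factor $rn$ is also necessary when the spectral condition fails. Let $\mu_*$ be the minimum mean length of a residual cycle, attained by $\gamma$. On $\{\mu_*>\theta/2\}$ the map $\Psi_\theta$ preserves $x^*$, so it is injective there. Lemma 5.1 thus shows that $\mu_*=O(1/n)$ in probability.

The lengths $\ell_{ij}-\mu_*$ admit no negative cycle. So there is $\pi^*\in\Pi^*$ for which all entries of $\ell-N^T\pi^*$ are at least $\mu_*$, with equality on $\gamma$. Starting from $\pi^0=\pi^*$ and $\xi^0=1_\gamma$, the iteration gives $\xi^k=(1-k\mu_*/r)_+1_\gamma$ for all $r$ and $s$.

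### 5.2 Failure on an open set of costs

**Theorem 5.2.** *Let $n\ge3$, $r\le s$ and $3<rs<1.5n$. There is a nonempty relatively open set of triples $(c,x^0,y^0)\in[0,n]^{n^2}\times\mathcal X\times\mathbb R^{2n}$ on which $x^{2k}=0$ for all large $k$. For $n=3$ and $\lambda=1$, the same failure occurs on a nonempty open set of costs with the starting point in (1.3).*

*Proof.* The integer $q=\min\{n,\lceil rs\rceil-1\}$ satisfies $q\ge3$ and $q<rs<1.5q$. Let $\Gamma$ be a set of entries with exactly $q$ in each row and each column, and let $A_\Gamma$ be the corresponding submatrix of $A$. Put $\hat c=\frac12$ on $\Gamma$ and $\hat c=\frac52$ elsewhere, and let $\hat y=(\frac14+\frac rq)\mathbf 1$.

Start from $(0,\hat y)$. Since $2r/q<3/s<2$, the entries outside $\Gamma$ are strictly negative before projection. On $\Gamma$ we get $x^1_{ij}=2/q\in(0,1)$, and then $y^1=\hat y-\frac3s\mathbf 1$. In the second step, the entries on $\Gamma$ equal $4/q-6/(rs)<0$ before projection, and the other entries are again negative. Thus $(x^2,y^2)=(0,\hat y)$.

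All these inequalities are strict. Hence, for $(c,y)$ near $(\hat c,\hat y)$, two steps send $(0,y)$ to
$$\Big(0,\ y+\tfrac2s\mathbf 1-\tfrac1{rs}A_\Gamma(A_\Gamma^Ty-c_\Gamma)\Big).$$
This affine map of $y$ is nonexpansive, because $\rho(A_\Gamma A_\Gamma^T)=2q<2rs$. It has the fixed point $\hat y+(A_\Gamma A_\Gamma^T)^+A_\Gamma(c-\hat c)_\Gamma$, which is close to $\hat y$. A small ball about this point is therefore invariant. For every triple close enough to $(\hat c,0,\hat y)$, we have $x^2=0$ and $y^2$ lies in that ball. This proves the first statement.

Now let $n=q=3$, $r=1$ and $s=4$. The same argument applies with $\hat c_{ij}=\frac83$ for all entries and $\hat y=\frac53\mathbf 1$. From the starting point in (1.3), direct calculation gives
$$x^{2k}=0,\qquad y^{2k}=\Big(\tfrac53+\tfrac1{12}\big(-\tfrac12\big)^{k-1}\Big)\mathbf 1\qquad(k\ge1).$$
This trajectory enters the neighborhood found above after finitely many steps. By continuity, so do the trajectories for all nearby costs. ∎

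## 6 Conclusions

For the random assignment problem, the requirement $rs>0.75\rho(A^TA)$ can be replaced by one that exceeds the average spectrum only by a factor $O(\log^2n)$. The algorithm then converges globally with high probability, and it needs $n\sqrt{rs}$ iterations up to logarithmic factors. This agrees with the acceleration of about $\sqrt n$ observed in [18]. Theorem 5.2 shows that the probability cannot be raised to one.

Three limitations remain. First, we do not decide whether the exact choice $rs=4$ succeeds with probability tending to one as $n\to\infty$. Second, the comparison keeps the ratio $s/r$ bounded, as in the experiments of [18], and does not cover strongly unbalanced step sizes. Third, our constants are large, so the positive results are asymptotic and do not certify the problem sizes tested there.
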